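# Re-certified path following for the constrained LASSO: a termination criterion, a Gaussian threshold and EXPTIME-hardness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hobson, Butcher and Lentati showed that a traversal of the constrained-LASSO path which recomputes the minimum-norm multiplier at every event can be infinite, and that a lexicographic multiplier rate makes it finite. We determine how far these statements extend, in exact arithmetic and for a positive-definite Hessian. A rule that chooses the rate from the tight certificate rows alone terminates on every problem if and only if it returns the least-norm rate keeping all those rows tight, whenever such a rate exists. Every other rule of this kind stalls at a positive penalty on some problem. For the least-norm admissible rate, failure can be typical. With non-negativity constraints, a fixed non-zero response and an $n\times p$ standard Gaussian design, $n\ge p$, the probability of reaching zero penalty in finitely many steps passes from $0$ to $1$ at $n=p\log p$. Finally, for every rule that chooses the zero rate whenever it is admissible, deciding whether the traversal reaches a given positive penalty is EXPTIME-hard, even when the path to be traversed is one line segment. With an iteration limit written in binary, this problem is EXPTIME-complete for the least-norm rate.

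**Keywords:** Constrained lasso; solution path; Karush–Kuhn–Tucker certificate; finite termination; piecewise-affine map; computational complexity

## 1 Introduction

When linear constraints are added to the LASSO (Tibshirani 1996), the solution remains a piecewise-affine function of the penalty $\lambda$. A path-following method finds the end of each piece by moving a vector of Lagrange multipliers along with the coefficients until an optimality condition is about to fail. If the binding constraints are dependent on the current support, the multipliers need not be unique. The method must then choose both a multiplier vector, or *certificate*, and a rate at which to move it.

Hobson, Butcher and Lentati (2026) observed that these choices decide whether the method finishes. Their algorithm, CLASSO, recomputes the minimum-norm certificate at each event. It obtains the rate from a lexicographic optimisation, limits the step by a further linear programme, and provably reaches $\lambda=0$. They also give examples in which re-certification with simpler rates visits $\lambda_k=7^{-k}$ or $3^{-k}$ indefinitely. These examples concern particular rates and particular data, and any positive floor $\lambda_{\min}$ stops them. They leave open which rates are safe, how common failure is, and whether it can be recognised in advance.

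We address the three questions in turn. Theorem 1 characterises the rules that always terminate, among those that see only the tight rows of the certificate. Neither the lexicographic optimisation nor the extra limit on the step is needed. However, the rate is forced whenever those rows can all be kept tight, and any deviation produces a problem on which the steps accumulate at a positive $\lambda$. Theorem 2 concerns the least-norm admissible rate under non-negativity constraints, with a Gaussian design and a response that does not depend on it. It locates a sharp threshold at $n=p\log p$, below which the traversal to $\lambda=0$ is infinite with probability tending to one.

Our main lower bound is Theorem 3. For any rule that leaves the certificate unchanged when it can, deciding whether the traversal reaches a positive $\lambda_{\min}$ is EXPTIME-hard. Hence no polynomial-time test exists, without any complexity-theoretic assumption. This may be unexpected, because re-certification erases everything except one decreasing number, the current $\lambda$. We show that the constraints can program the step length, and that the digits of $\lambda$ can then hold a queue of exponential length.

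Section 2 discusses earlier work, and Section 3 defines the traversal. Sections 4, 5 and 6 prove the three theorems, and Section 7 concludes.

## 2 Related work

Path following for the constrained LASSO is developed by Gaines, Kim and Zhou (2018) and related to the Critical Line Algorithm by Schmelzer and Hastie (2026). The path can have exponentially many segments even without constraints (Mairal and Yu 2012). That source of difficulty is absent from Theorem 3, where only one segment is traversed.

The closest results are those of Hobson et al. (2026, Section 6.1) and Bringmann et al. (2018). The latter treat the unconstrained LASSO with non-unique coefficients. They exhibit a direction rule with kinks at $2^{-k}$ for every $k$, and prove that the least-norm direction terminates when the current solution is carried forward. Steps that shrink to zero at a non-optimal point are also familiar from feasible-direction methods (Wolfe 1972). The sufficiency half of Theorem 1 uses the piecewise-affine structure of minimum-norm selections, as in Spjøtvold, Tøndel and Johansen (2007) and in the cell argument of Hobson et al. The conditioning step in Theorem 2 follows Wainwright (2009).

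Predicting the behaviour of an optimisation method is known to be PSPACE-hard for certain simplex rules (Adler, Papadimitriou and Rubinstein 2014; Fearnley and Savani 2015) and for online gradient descent (Chatziafratis, Roughgarden and Wang 2019). Those methods retain a vector between iterations. Piecewise-affine maps can simulate Turing machines in two dimensions (Koiran, Cosnard and Garzon 1994), but here only one dimension is available, although the map may have exponentially many pieces.

Three ingredients of our reduction have precedents. Karloff and Ruzzo (1989) carry out a computation in the digits of one long number. Beame, Cook and Hoover (1986) handle long numbers through their residues modulo small primes. Mangasarian and Meyer (1979) show that a sufficiently small quadratic perturbation of a linear programme still solves it exactly.

## 3 Problem formulation

The problem is

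$$
\min_\beta\ \tfrac12\|y-X\beta\|_2^2+\lambda\|\beta\|_1\quad\text{subject to}\quad A\beta\preceq b. \tag{1}
$$

Here $X$ is $n\times p$, and $m$ rows of the constraint are inequalities, the others being equalities. We assume throughout that $X^{\rm t}X\succ0$, that the feasible set is nonempty and that arithmetic is exact.

Let $\beta(\lambda)$ be the solution, and put $z=X^{\rm t}(y-X\beta(\lambda))-A^{\rm t}\mu$. The set $\mathcal M(\lambda)$ of valid certificates $\mu$ is defined by

$$
z_j=\lambda\operatorname{sign}\beta_j\ \ (\beta_j\ne0),\qquad |z_j|\le\lambda\ \ (\beta_j=0), \tag{2}
$$

together with $\mu_i\ge0$ on binding inequalities and $\mu_i=0$ on slack ones. Its point of least Euclidean norm is the *canonical certificate* $\mu^\star(\lambda)$. The traversal starts at $\lambda^{(0)}$, the smallest penalty at which the large-$\lambda$ limit of the path is optimal.

We use three facts from Hobson et al. (2026, Section 6 and Appendix B). The path is continuous. Each $\mathcal M(\lambda)$ is nonempty. Every certificate at $\lambda>0$ extends to an affine family of certificates on some interval $[\lambda-\varepsilon,\lambda]$.

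### 3.1 The re-certifying traversal

Once the signs of $\beta$ and the binding inequalities are fixed, the optimality conditions are convex in $(\lambda,\beta,\mu)$. Each such pattern therefore occurs on an interval, on which $\beta$ is affine by uniqueness. The closures of the non-degenerate intervals divide $[0,\lambda^{(0)}]$ into at most $P=3^p2^m$ *segments*. In the interior of a segment,

$$
\mathcal M(\lambda)=\{\mu:\ r_i^{\rm t}\mu\le c_i(\lambda)\ \text{for all } i\}, \tag{3}
$$

with fixed normals $r_i$ and affine bounds $c_i$, each equality being written as two inequalities. Rows with $r_i=0$ hold throughout the segment and are omitted. We write $\dot c_i=-{\rm d}c_i/{\rm d}\lambda$.

A *step* from $\lambda>\lambda_{\min}$ uses the segment immediately below $\lambda$, and has three parts.

1. Compute $\mu^\star(\lambda)$ and the set $\mathcal T$ of rows of (3) that are tight there.
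2. Choose an *admissible* rate $w$, meaning that $r_i^{\rm t}w\le\dot c_i$ for all $i\in\mathcal T$.
3. Replace $\lambda$ by $\lambda-\Delta$. Here $\Delta$ is the largest value for which $\lambda-\Delta\ge\lambda_{\min}$ lies in the segment and $\mu^\star(\lambda)+\Delta w$ satisfies (3) at $\lambda-\Delta$.

The extension property shows that an admissible rate exists, and every admissible rate gives $\Delta>0$. The step thus ends at $\lambda_{\min}$ or at the first of the events E1–E5 of Hobson et al. The run is *finite* if it reaches $\lambda_{\min}$.

A *local rule* is a function that assigns an admissible rate to every list $(r_i,\dot c_i)_{i\in\mathcal T}$ that has one, in every dimension. We distinguish two kinds.

- A local rule is *face-preserving* if it returns the least-norm solution of the equations $r_i^{\rm t}w=\dot c_i$, $i\in\mathcal T$, whenever they are consistent.
- A local rule is *lazy* if it returns $0$ whenever $0$ is admissible.

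The *least-norm rule* returns the admissible rate of least Euclidean norm. It is lazy, as is minimisation of any other norm.

### 3.2 Prescribing the certificate polyhedron

The following construction realises a prescribed system of moving inequalities in (3).

**Lemma 1 (Embedding).** *Let $s_j(t,\mu)=c_j+\dot c_jt-r_j^{\rm t}\mu$ for $1\le j\le J$, with $r_j\neq0$, and let $K(t)=\{\mu:s_j(t,\mu)\ge0\text{ for all }j\}$. Let $0<t_1\le1$. Suppose that, for $0\le t\le t_1$, the set $K(t)$ is nonempty and every $s_j$ is less than $2$ at its least-norm point.*

*Index the coefficients from $0$ to $J$. Let $X$ be the identity matrix except for the entries $X_{0j}=-1-\dot c_j$, $j\ge1$. Put*

$$
y_0=2,\qquad y_j=c_j+2\dot c_j,\qquad A=(0\ \ r_1\ \cdots\ r_J),
$$

*and impose $A\beta=0$. Then $\lambda^{(0)}=2$, and for $\lambda=2-t$ with $0\le t\le t_1$,*

$$
\beta(\lambda)=(t,0,\dots,0),\qquad \mathcal M(\lambda)=\{\mu:\ 0\le s_j(t,\mu)\le2\lambda\ \text{for all }j\}.
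$$

*Moreover, $\mu^\star(\lambda)$ is the least-norm point of $K(t)$, and its tight rows are the pairs $(r_j,\dot c_j)$ with $s_j=0$.*

*Proof.* At $\beta=(t,0,\dots,0)$ the residual is $(\lambda,y_1,\dots,y_J)$. Hence $z_0=\lambda$ and

$$
z_j=-(1+\dot c_j)\lambda+c_j+2\dot c_j-r_j^{\rm t}\mu=-\lambda+s_j(t,\mu).
$$

Thus (2) reads $0\le s_j\le2\lambda$. Since $\lambda\ge1$, the least-norm point of $K(t)$ satisfies these conditions, the upper ones strictly. It therefore certifies $\beta$ and is canonical. Finally, $z_0=2$ at $\beta=0$ for every $\mu$, so the origin is not optimal for $\lambda<2$. ∎

## 4 The rules that always terminate

A small example shows how a run can stall above zero. Take

$$
X=\begin{pmatrix}1&2&1\\0&1&0\\0&0&1\end{pmatrix},\qquad y=\begin{pmatrix}2\\0\\-1\end{pmatrix},\qquad \beta_1+\beta_2=0, \tag{4}
$$

with coefficients $\beta_0,\beta_1,\beta_2$. For $1\le\lambda\le\lambda^{(0)}=2$ one finds

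$$
\beta(\lambda)=(2-\lambda,0,0),\qquad z=(\lambda,\ 2\lambda-\mu,\ \lambda-1-\mu),\qquad \mathcal M(\lambda)=[\lambda,\,2\lambda-1].
$$

Thus $\mu^\star=\lambda$. For $\lambda>1$ the admissible rates are $w\ge-1$, and the step has length $(\lambda-1)/(2+w)$. Only $w=-1$ reaches the kink at $\lambda=1$. A lazy rule gives $\lambda_k=1+2^{-k}$.

This stall persists for all $(X,y)$ near (4). It requires only that the lower end of $\mathcal M(\lambda)$ be positive and increasing in $\lambda$, and that the upper end increase faster and meet it at a positive penalty.

**Theorem 1 (Termination criterion).** *Let $\lambda_{\min}=0$. A local rule gives a finite run on every problem (1) if and only if it is face-preserving. More precisely:*

*(i) a face-preserving rule takes at most $3(3^p2^m)^2$ steps;*

*(ii) for every other local rule there is a problem, with homogeneous equality constraints only, on which $\lambda^{(0)}=2$ and every step ends above $\lambda=3/2$.*

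*Proof.* (i) Fix a segment. Let $I_{\mathcal T}$ be the set of its interior points at which the tight set of $\mu^\star$ is exactly $\mathcal T$. A vector $\mu$ is canonical with this tight set if and only if the rows in $\mathcal T$ hold with equality, the others hold strictly, and

$$
-\mu\in\operatorname{cone}\{r_i:i\in\mathcal T\}. \tag{5}
$$

These conditions are convex in $(\lambda,\mu)$. Hence $I_{\mathcal T}$ is an interval, and $\mu^\star$ is affine on it.

If this interval has positive length, $-{\rm d}\mu^\star/{\rm d}\lambda$ solves $r_i^{\rm t}w=\dot c_i$, $i\in\mathcal T$. By (5) it lies in the span of these normals, so it is the least-norm solution. A step starting in $I_{\mathcal T}$ above $\inf I_{\mathcal T}$ therefore follows $\mu^\star$ at least as far as $\inf I_{\mathcal T}$. It follows that at most two steps start in $I_{\mathcal T}$.

A tight set is determined by whether each $z_j$ equals $\lambda$, $-\lambda$ or neither, and by which inequality multipliers vanish. There are thus at most $P$ tight sets per segment. Allowing one further step from the upper end of each segment gives at most $P(2P+1)\le3P^2$ steps.

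(ii) There is a list $(r_j,\dot c_j)_{j\le J}$ whose equations have a least-norm solution $w^\circ=\sum_j\theta_jr_j$, but on which the rule returns $w\ne w^\circ$. Choose $\theta\ge\max_j|\theta_j|$, and put

$$
\bar\mu(t)=-\sum_j(\theta-t\theta_j)r_j,\qquad \nu=\frac{w-w^\circ}{\|w-w^\circ\|^2}.
$$

Note that $\bar\mu'(t)=w^\circ$. Define

$$
s_j(t,\mu)=r_j^{\rm t}(\bar\mu(t)-\mu)\quad(j\le J),\qquad s_{J+1}(t,\mu)=\tfrac12-t+\nu^{\rm t}(\bar\mu(t)-\mu).
$$

The first $J$ rows have normals $r_j$ and slopes $r_j^{\rm t}w^\circ=\dot c_j$. For $0\le t\le\frac12$, the point $\bar\mu(t)$ is feasible and satisfies (5), so it has least norm. Lemma 1 therefore applies with $t_1=\frac12$.

For $t<\frac12$ the tight rows are exactly the given list, and the rule returns $w$. After a decrease $\Delta$ in $\lambda$, the last slack is

$$
\tfrac12-t-\Delta+\Delta\,\nu^{\rm t}(w^\circ-w)=\tfrac12-t-2\Delta.
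$$

Each step thus covers at most half the remaining distance to $t=\frac12$. ∎

**Remark.** Part (i) places no condition on the admissible rate chosen when the equations are inconsistent, and it uses no certificate horizon. In exact arithmetic, the two linear programmes that CLASSO solves for its rate and horizon are therefore unnecessary for termination. Part (ii) shows that, among local rules, nothing more can be relaxed.

## 5 Non-termination on Gaussian designs

We next consider the constraints $\beta\ge0$, written with $A=-I$ and $b=0$. The certificate is the canonical one, with no special treatment of sign bounds.

**Theorem 2 (Gaussian threshold).** *Let $X$ have independent standard normal entries, with $n\ge p$, and let $y\ne0$ be fixed. Use the least-norm rule with $\beta\ge0$ and $\lambda_{\min}=0$. For fixed $\eta\in(0,1)$, as $p\to\infty$,*

$$
\Pr(\text{the run is finite})\longrightarrow
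\begin{cases}0&\text{if } n\le(1-\eta)\,p\log p,\\ 1&\text{if } n\ge(1+\eta)\,p\log p.\end{cases}
$$

We first give a deterministic test. Write $\rho_j(\lambda)=X_j^{\rm t}(y-X\beta(\lambda))$, where $X_j$ is column $j$ of $X$. Let $a_j$ be the slope of $\rho_j$ on the segment under consideration.

**Lemma 2 (The last segment).** *Let $S$ be the support on the segment that ends at $\lambda=0$, and suppose that $\rho_j(0)<0$ for all $j\notin S$. The run is finite if and only if $a_j\ge-1$ on that segment for all $j\notin S$.*

*Proof.* Here $z_j=\rho_j+\mu_j$. On any segment, $\mu_j=0$ on the support, and elsewhere

$$
\max(0,-\rho_j-\lambda)\le\mu_j\le\lambda-\rho_j.
$$

The canonical certificate takes the lower end, and the rule acts on each coordinate separately. Call $\lambda$ *exceptional* if it is a segment end or an isolated zero of some $\rho_j+\lambda$. There are finitely many such values.

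Consider a step from a non-exceptional $\lambda$. If $\mu_j^\star=0$, it vanishes nearby, and $w_j=0$. If $\mu_j^\star>0$, admissibility means $w_j\ge1+a_j$, so $w_j=\max(0,1+a_j)$. Coordinate $j$ therefore follows $\mu_j^\star$ to the next exceptional value, unless $\mu_j^\star>0$ and $a_j<-1$. In that case $z_j=-\lambda-a_j\Delta$, which meets its upper bound $\lambda-\Delta$ at

$$
\Delta=\frac{2\lambda}{1-a_j}<\lambda. \tag{6}
$$

The step thus either reaches the next exceptional value or multiplies $\lambda$ by one of finitely many constants in $(0,1)$. An infinite run must consequently converge to $0$ through steps of the form (6). This requires some $a_j<-1$ on the last segment.

Conversely, suppose that $a_j<-1$ there. Then $\mu_j^\star=-\rho_j(0)-(1+a_j)\lambda$ is positive on the whole of that segment. Every step on it is bounded by (6), and none reaches $0$. ∎

*Proof of Theorem 2.* For $S\subseteq\{1,\dots,p\}$, let $\Pi_S$ be the orthogonal projector onto the span of the columns $X_S$. Let $E_S$ be the event

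$$
(X_S^{\rm t}X_S)^{-1}X_S^{\rm t}y>0,\qquad X_j^{\rm t}(I-\Pi_S)y<0\quad(j\notin S).
$$

These $p$ quantities are almost surely non-zero, and negating a column of $X$ negates exactly one of them. Hence $\Pr(E_S)=2^{-p}$. On $E_S$ the support of $\beta(0)$ is $S$, so the events are disjoint. Almost surely exactly one occurs, and the resulting set $S$ is uniformly distributed.

On $E_S$, with $S$ nonempty, the last segment has $\beta_S=(X_S^{\rm t}X_S)^{-1}(X_S^{\rm t}y-\lambda\mathbf 1)$. Lemma 2 applies, with

$$
a_j=X_j^{\rm t}X_S(X_S^{\rm t}X_S)^{-1}\mathbf 1\qquad(j\notin S).
$$

This slope depends on $X_j$ only through $\Pi_SX_j$, whereas $E_S$ involves only $(I-\Pi_S)X_j$. Given $X_S$ and $E_S$, the $a_j$ are therefore independent $N(0,\tau^2)$ variables, where $\tau^2=\mathbf 1^{\rm t}(X_S^{\rm t}X_S)^{-1}\mathbf 1$. Writing $\Phi$ for the standard normal distribution function,

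$$
\Pr(\text{the run is finite})=\mathbb E\big[\Phi(1/\tau)^{\,p-|S|}\big]. \tag{7}
$$

The integrand is read as $1$ when $S$ is empty.

The singular values of $X$ lie within $\sqrt p+s$ of $\sqrt n$ with probability at least $1-2e^{-s^2/2}$ (Davidson and Szarek 2001, Theorem II.13). The same bounds then hold for $X_S$. Taking $s=\sqrt p$, we have with probability tending to one that $|S|=(\frac12+o(1))p$ and

$$
\frac{(\sqrt n-2\sqrt p)_+^2}{2|S|}\le\frac1{2\tau^2}\le\frac{(\sqrt n+2\sqrt p)^2}{2|S|}.
$$

If $n\le(1-\eta)p\log p$, this gives $1-\Phi(1/\tau)\ge p^{-1+\eta-o(1)}$, and the integrand in (7) tends to $0$ in probability. If $n\ge(1+\eta)p\log p$, it gives $1-\Phi(1/\tau)\le p^{-1-\eta+o(1)}$, and the integrand tends to $1$. ∎

## 6 The complexity of deciding termination

Lemma 2 reduces termination under non-negativity constraints to a few linear inequalities. For general constraints and a positive floor, no comparable test exists. In this section all data are rational and written in binary, and reductions are polynomial-time many-one reductions.

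**Theorem 3 (Termination is intractable).**

*(i) Fix any lazy rule. Deciding whether its run with $\lambda_{\min}=1$ is finite is EXPTIME-hard. This holds for problems with constraints $A\beta=0$, with $\lambda^{(0)}=2$ and with $\beta(\lambda)=(2-\lambda,0,\dots,0)$ on $[1,2]$, on which every infinite run converges to $\lambda=5/4$.*

*(ii) For the least-norm rule, deciding whether the run on a given problem (1) reaches a given $\lambda_{\min}$ within $N_{\max}$ steps, with $N_{\max}$ in binary, is EXPTIME-complete.*

We first show that one step can evaluate an arbitrary circuit at $t=2-\lambda$. We then store a computation in a single rational number.

### 6.1 Programming the step length

A *circuit* computes a sequence of real variables from an input $t\in[0,1]$, using two kinds of gate.

- A *maximum gate* sets $x$ to the maximum of finitely many rational affine functions of $t$ and earlier variables.
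- A *quotient gate* takes earlier variables $a,\sigma_0,\dots,\sigma_{\ell-1}$ and sets $x$ to the root of
$$
x+\sum_i2^i\min(x,\sigma_i)=a. \tag{8}
$$

The left side of (8) has slope at least $1$. The root is therefore unique, with $|x|\le|a|+\sum_i2^i|\sigma_i|$. If the $\sigma_i$ are the binary digits of $q-1$ and $0\le a\le q$, the root is $a/q$. Maximum gates also provide affine combinations and minima. Proceeding gate by gate, one computes a bound $B\ge1$, of polynomial bit length, on the absolute values of all variables.

**Proposition 1 (Programmable steps).** *Let a circuit end in a maximum gate whose value satisfies $F(t)\ge t$ on $[0,1]$. One can construct in polynomial time a problem of the form in Lemma 1, with $t_1=1$, that has the following property. For every lazy rule, with $\lambda_{\min}=1$, if $0\le t<F(t)\le1$, then the step from $\lambda=2-t$ ends at $2-F(t)$.*

*Proof.* *Step 1: linear inequalities.* Replace each maximum gate by the inequalities stating that $x$ is at least each of its arguments. Replace each quotient gate by

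$$
\xi_i\le x,\qquad \xi_i\le\sigma_i,\qquad x+\sum_i2^i\xi_i\ge a,
$$

where the new variables $\xi_i$ are listed immediately after $x$.

Whatever the earlier variables are, the inequalities of a gate can be satisfied. The least feasible $x$ is the value of the gate, and in a quotient gate this value forces $\xi_i=\min(x,\sigma_i)$. The lexicographically least solution of the whole system is therefore the evaluation $(x_1(t),\dots,x_d(t))$ of the circuit, with $x_d(t)=F(t)$. Its entries are bounded by $B$.

Scale the inequalities to have integer coefficients, and let the integer $\kappa\ge1$ exceed every coefficient of $t$ in absolute value. Introduce a variable $x_0$, and add it to the slack of every inequality. Finally, append the two rows

$$
x_0\ge0,\qquad x_d-t\ge0.
$$

We call the last row the *timer*. It is the only row that does not contain $x_0$. Since $F(t)\ge t$, the lexicographically least solution is now $v(t)=(0,x_1(t),\dots,x_d(t))$.

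*Step 2: the least-norm point.* Let $G$ be the integer matrix of coefficients of $v=(x_0,\dots,x_d)$, and put

$$
D=d!\,\big(\max_{i,j}|G_{ij}|\big)^d,\qquad \Omega=2(d+1)(B+\kappa)D+1.
$$

With $e_0=(1,0,\dots,0)$, change variables to

$$
\mu=v-\kappa t\,e_0+\omega,\qquad \omega=(\Omega^{d+1},\Omega^d,\dots,\Omega). \tag{9}
$$

We claim that $v(t)$ gives the feasible $\mu$ of least norm. It suffices to show that $\mu^{\rm t}\delta\ge0$ for every feasible direction $\delta$ at $v(t)$.

The first non-zero entry of any such direction is positive, because $v(t)$ is lexicographically least. The cone of feasible directions is therefore pointed, and is generated by its extreme rays. By Cramer's rule, each extreme ray contains a non-zero integer vector $\delta$ with entries at most $D$ in absolute value. If its first non-zero entry has index $i$, then

$$
\omega^{\rm t}\delta\ \ge\ \Omega^{d+1-i}\Big(1-\frac D{\Omega-1}\Big)\ \ge\ \frac\Omega2\ >\ (d+1)(B+\kappa)D\ \ge\ \big|(v(t)-\kappa te_0)^{\rm t}\delta\big|.
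$$

This proves the claim.

*Step 3: the zero rate.* Hold $\mu$ fixed and increase $t$. By (9), the variables $x_1,\dots,x_d$ stay fixed while $x_0$ grows at rate $\kappa$. The slack of every row other than the timer then grows, at a rate between $0$ and $2\kappa$. The timer has initial slack $F(t)-t>0$ and loses it at rate $1$. Hence the zero rate is admissible, and $\mu$ remains feasible exactly until time $F(t)$.

All slacks, at $v(t)$ and along these steps, have a computable bound of polynomial bit length. Divide the rows by this bound, so that the slacks stay below $2$, and apply Lemma 1. The upper conditions $s_j\le2\lambda$ are never reached, so the step ends at $2-F(t)$. ∎

### 6.2 A queue in one rational number

A *register machine* has a control string $\gamma\in\{0,1\}^\ell$ and a rational register $R$, both initially zero. In each move the control may request a *test*. A test reports whether $R\ge1$, and is permitted only when $R\notin(\frac12,1)$.

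From $\gamma$ and the answer, taken to be $0$ if no test was requested, a Boolean circuit computes the next control string and an update

$$
R\ \leftarrow\ MR+\frac aq-e, \tag{10}
$$

where $1\le M<2^\ell$, $0\le a<q<2^\ell$ and $e\in\{0,1\}$ are integers. Boolean circuits also decide whether $\gamma$ requests a test, accepts or rejects.

Each update uses only short constants. Nevertheless, a sequence of them can write at an exponentially distant position of $R$ without disturbing what is stored before it.

**Proposition 2 (Queue simulation).** *Fix a language in EXPTIME. From an input word one can construct in polynomial time a register machine, with $\ell$ polynomial in the length of the word, that accepts if the word is in the language and rejects otherwise. It halts in fewer than $2^\ell$ moves and keeps $0\le R\le2^\ell$.*

*Proof.* A finite control with a queue of bits simulates a Turing machine by passing the configuration through the queue once for each simulated step. For an exponential-time machine this takes at most $N$ queue operations, where $\log N$ is polynomial in the input length.

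Let $q_1<\dots<q_N$ be the first $N$ odd primes, each of which has $O(\log N)$ bits. Number the queued bits in order of insertion. When the queue contains $\sigma_i,\dots,\sigma_j$, the control stores $i$ and $j$, and the register holds

$$
R=\sum_{l=i}^j\frac{\sigma_l}{q_iq_{i+1}\cdots q_l}\ \in\ [0,\tfrac12]. \tag{11}
$$

The upper bound follows from $q_l\ge3$.

*Removing the first bit.* Multiply $R$ by $q_i$. The result is $\sigma_i$ plus the representation (11) of the remaining queue. A test is therefore permitted, and it returns $\sigma_i$. Subtract $\sigma_i$ and increment $i$.

*Appending a bit.* Increment $j$. If the new bit is $0$, nothing more is needed. Otherwise we must add $1/Q$, where $Q=q_i\cdots q_j$ may have exponentially many digits. For $i\le l\le j$, let $a_l\in\{1,\dots,q_l-1\}$ be the inverse of $Q/q_l$ modulo $q_l$. The Chinese remainder theorem gives $\sum_la_lQ/q_l\equiv1\pmod Q$. Hence

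$$
\sum_{l=i}^j\frac{a_l}{q_l}=\frac1Q+L
$$

for an integer $0\le L<N$. Add the fractions $a_l/q_l$ one at a time, without testing. The register then holds $L$ plus the required value (11). Subtract $1$ for as long as the test reports $R\ge1$. Each of these tests is permitted.

The control never needs to store $Q$. It finds $a_l$ by enumerating the primes through trial division, keeping a running product modulo $q_l$, and searching for its inverse. This uses $O(\log N)$ bits and a number of moves polynomial in $N$.

The control is thus a polynomial-space machine, and one of its moves is computed by a polynomial-size Boolean circuit. We relabel its initial configuration as zero. The total number of moves is polynomial in $N$, and $0\le R\le N+2$. A polynomial value of $\ell$ therefore suffices. ∎

### 6.3 Proof of Theorem 3

(i) Take the machine of Proposition 2, and read $\gamma$ as an integer. Encode the state after $k$ moves by

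$$
t=2^{-2\ell-2}\big(2^\ell k+\gamma+2^{-\ell-1}R\big). \tag{12}
$$

The initial code is $0$. Since $0\le\gamma+2^{-\ell-1}R<2^\ell$ and $k<2^\ell$, successive codes increase strictly and remain below $\frac14$.

A circuit can decode (12) exactly. Put $[u]=\min(1,\max(0,u))$ and $u_{2\ell}=2^{2\ell+2}t$. For $i=2\ell-1,\dots,0$, compute

$$
\sigma_i=\big[\,2(u_{i+1}-2^i)+1\,\big],\qquad u_i=u_{i+1}-2^i\sigma_i.
$$

At a code, every $u_i$ has fractional part at most $\frac12$. The $\sigma_i$ are therefore the binary digits of $2^\ell k+\gamma$, and $R=2^{\ell+1}u_0$.

The circuit can also carry out a move. Boolean operations are given by $\min$, $\max$ and $1-\sigma$. The answer to the test is the minimum of $[2R-1]$ and the bit requesting it. The product of $R$ with a bit $\sigma$ is $\min(R,2^\ell\sigma)$, so $MR$ is obtained from the digits of $M$. A quotient gate supplies $a/q$.

Let $C(t)$ be the resulting value of the next code, and let $\alpha$ and $\bar\alpha$ be the bits indicating acceptance and rejection. Then

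$$
C^+(t)=\min\big([C(t)],\,1-\alpha-\bar\alpha\big)+\alpha+\tfrac12\bar\alpha
$$

maps a non-halting code to its successor, an accepting code to $1$, and a rejecting code to $\frac12$. Define

$$
F(t)=\max\Big\{t,\ \min\big(C^+(t),\,2-4t\big),\ \min\big(4t-1,\ \tfrac t2+\tfrac38\big)\Big\}.
$$

Then $F(t)\ge t$ everywhere. At each code of the computation, $F(t)=C^+(t)>t$. For $\frac12\le t<\frac34$, we have $F(t)=\frac t2+\frac38\in(t,\frac34)$.

Apply Proposition 1 to $F$. The run starts at $t=0$ and visits the codes in order. If the machine accepts, the run reaches $\lambda=1$ within $2^\ell$ steps. If it rejects, the run moves to $t=\frac12$ and then halves its distance from $t=\frac34$ at every step. It is then infinite and converges to $\lambda=\frac54$.

(ii) Hardness follows from the same reduction with $N_{\max}=2^\ell$. For membership we simulate the run. The initialisation and each step require a fixed number of convex quadratic programmes and a ratio test. The programmes in a step give $\beta$, $\mu^\star$, the primal direction of Hobson et al. (2026, Section 5), and $w$. Rational convex quadratic programmes can be solved exactly in polynomial time (Kozlov, Tarasov and Khachiyan 1980).

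It remains to bound the length of $\lambda$. Call a rational number *short* if its length is bounded by a fixed polynomial in the input length. The ends of a segment are values of linear programmes, and the formula for $\beta$ on it solves a linear system. These ends and the coefficients in (3) are therefore short, and so is $w$.

By (5), $\mu^\star$ is the least-norm solution of its tight rows, and so is given by an affine function of $\lambda$ with short coefficients. The next penalty is consequently an affine function of $\lambda$ with short coefficients. Each step thus adds only polynomially many bits to $\lambda$, and the simulation takes time polynomial in $N_{\max}$ and the input length. ∎

**Remark.** The third counterexample of Hobson et al. (2026, Section 6.1) takes its rate from the minimum-norm solution of the fixed-state KKT system. In our instances only $\beta_0$ moves, and its column of $A$ is zero, so that rate is also zero. Theorem 3(i) therefore applies to this policy as well.

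**Remark.** For the least-norm rule, hardness cannot be strengthened to undecidability. The intervals $I_{\mathcal T}$ and the segment ends can be subdivided effectively into finitely many intervals, on each of which the step map is affine. An infinite run eventually remains in one of them. This happens exactly when the run meets an interval whose map has slope in $(0,1)$ and a fixed point no smaller than both $\lambda_{\min}$ and the lower end of that interval. Checking this condition at every step decides termination.

## 7 Conclusions

In exact arithmetic, the termination guarantee of CLASSO extends to the face-preserving rules, without a certificate horizon, and to no other local rule. Outside this class, a positive floor on the penalty does not ensure a finite run. For lazy rules, a stall occurs on an open set of data with three coefficients and one constraint. For the least-norm rule, failure to reach $\lambda=0$ is typical in the Gaussian model of Theorem 2 below $n=p\log p$.

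Since ${\rm P}\ne{\rm EXPTIME}$, no polynomial-time test can decide whether a lazy rule reaches a given positive floor. Unless ${\rm PSPACE}={\rm EXPTIME}$, no polynomial-space computation can do so either, and this includes any simulation that keeps polynomially many digits.

The hard instances have entries of polynomial length but widely differing magnitude, and we make no claim about floating-point runs. Two questions remain open: the exact complexity of termination without an iteration limit, and whether the hardness persists for $\lambda_{\min}=0$.
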